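\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{appendix}
\usepackage{cite}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A counting proof of the driver node theorem for edge dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many networked systems the state is carried by the edges, and the vertices
mix the signals that pass through them. Nepusz and Vicsek found that a smallest
set of driver nodes for such a process consists of the vertices with more
outbound than inbound edges, together with one vertex of each balanced
component. Their proof combines structural controllability theory with a
decomposition of the network into walks. Here we obtain the theorem by comparing
the number of equations with the number of unknowns in one eigenvector problem.
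No structural controllability theorem, matching or walk is used. The stated
nodes are sufficient for arbitrary damping and almost all weights. They form a
smallest set whenever edges with a common tail are damped equally, which
includes the undamped system of the original argument. A three-edge example
shows that minimality can fail for other damping terms, and the same count gives
the exact condition in that case.
\end{abstract}

A basic question about a dynamical process on a network is where one has to
intervene in order to steer it. A linear system
\begin{equation}
\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf B\mathbf u
\label{eq:lti}
\end{equation}
is \emph{controllable} if a suitable input $\mathbf u(t)$ takes any state to any
other in finite time. When some matrix entries are free parameters, it is
\emph{structurally controllable} if this holds for some choice of them. Lin
\cite{lin74} characterized structural controllability in terms of graphs, and
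his theorem has since been extended and reproved several times
\cite{shields76,mayeda81,linnemann86}. Liu et al \cite{liu11} derived from it a
rule that places the inputs of a network by means of a maximum matching.

Nepusz and Vicsek \cite{nepusz12} moved the state variables to the edges. For
the resulting \emph{switchboard dynamics}, they showed that the driver nodes can
be read off from the degrees and the connected components. They apply the
matching rule to the line digraph, translate matchings into covers of the
network by edge-disjoint walks, and build an optimal cover by removing open
walks and splicing Eulerian circuits into them. Pang et al \cite{pang17} later
treated more general edge dynamics by exact controllability theory, relating the
driver nodes to the local weighted structure at each vertex.

In this paper we prove the theorem of Nepusz and Vicsek directly from the
eigenvector test for controllability \cite{hautus69}. Minimality needs an
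assumption on the damping, and we assume that edges with a common tail are
damped equally. Sufficiency needs no such assumption.

The tools are familiar. Treating free parameters as algebraically independent
numbers is standard in the work of Murota \cite{murota00}. Belur and
Sivasubramanian \cite{belur10} combined the eigenvector test with matchings.
Ottaviani and Sturmfels \cite{ottaviani13} counted the dimension of the set of
matrices, with no prescribed zeros, that have an eigenvector in a given
subspace. Our contribution is the observation that for the switchboard dynamics
a count of this kind, made on the support of the eigenvector, is a comparison of
in-degrees with out-degrees, and that its equality case gives the balanced
components.

\section{Switchboard dynamics and its hidden modes}

Let $G(V,E)$ be a finite digraph, with loops and parallel edges allowed. For
$U\subseteq V$, write $E^+(U)$ for the set of edges with tail in $U$ and
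$E^-(U)$ for the set of edges with head in $U$. An edge with both ends in $U$
belongs to both sets. The out- and in-degree of a vertex $v$ are
$d_v^+=|E^+(v)|$ and $d_v^-=|E^-(v)|$.

Each edge $e$ has a real state $x_e$. Given a set $D\subseteq V$ of \emph{driver
nodes}, the dynamics of \cite{nepusz12} is
\begin{equation}
\dot x_e=\sum_{f\in E^-(v)}w_{fe}\,x_f-\tau_e x_e+\sigma_v u_e
\qquad\text{for } v\in V,\ e\in E^+(v),
\label{eq:sbd}
\end{equation}
where $\sigma_v=1$ for $v\in D$ and $\sigma_v=0$ otherwise. Thus a driver node
supplies a separate input to each of its outbound edges. The
$N=\sum_v d_v^-d_v^+$ real \emph{weights} $w_{fe}$ are the free parameters, and
the \emph{damping terms} $\tau_e$ are given real numbers.

By the eigenvector test (Appendix~\ref{sec:tools}), the system fails to be
controllable exactly when some left eigenvector of $\mathbf A$ annihilates
$\mathbf B$. For Eq.~\eqref{eq:sbd}, a left eigenvector with eigenvalue
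$\lambda\in\mathbb C$ is a nonzero $\mathbf z\in\mathbb C^E$ such that
\begin{equation}
\sum_{e\in E^+(v)}w_{fe}\,z_e=(\lambda+\tau_f)\,z_f
\qquad\text{for } v\in V,\ f\in E^-(v).
\label{eq:eig}
\end{equation}
It annihilates $\mathbf B$ when it vanishes on $E^+(D)$, and we then call it a
\emph{hidden mode}. There is one equation for each edge $f$, and \emph{each
weight occurs in only one equation}.

\section{Structural controllability by counting}

In the terminology of \cite{nepusz12}, a vertex is \emph{divergent} when
$d_v^+>d_v^-$. A \emph{balanced component} is a weakly connected component that
has an edge and in which $d_v^+=d_v^-$ at every vertex. The key result says
that, if edges with a common tail are damped equally, the dynamics is
structurally controllable precisely when $D$ contains all divergent vertices and
meets all balanced components. We describe the idea here and give the proof in
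Appendix~\ref{sec:proof}.

Suppose that a hidden mode is supported on a set $S$ of edges, and let $U$ be
the set of their tails. Up to scaling, the mode and its eigenvalue are described
by $|S|\le|E^+(U)|$ unknowns, while every edge of $E^-(U)$ imposes an equation
with a weight of its own. For almost all weights, there can be no more equations
than unknowns. But $U$ contains no driver node, hence no divergent vertex, so
there are at least as many equations as unknowns. The two numbers must
therefore agree, and this forces $U$ to be a union of balanced components.

This count replaces both the combinatorial and the control-theoretic part of the
original proof. One could also avoid the walks by checking the conditions of
Lin's theorem on the line digraph, but that would leave the existence of
controlling weights, which is the main difficulty, to Lin's theorem. Here the
step is carried out in the two paragraphs that prove Lemma~\ref{lem:count},
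using only textbook facts that mention neither graphs nor zero patterns.

\section{The effect of damping}

Nepusz and Vicsek set the damping terms aside, on the ground that a loop adds
one to both degrees of its vertex, and their lower bound is an argument about
the undamped system. A damping term, however, is a loop of the line digraph and
not of $G$, and it can change the answer.

Take the edges $1=(a\to b)$, $2=(b\to c)$ and $3=(b\to d)$, with
$w_{12}=w_{13}=1$ and $D=\{a\}$. A hidden mode would satisfy
\[
z_1=0,\qquad z_2+z_3=0,\qquad(\lambda+\tau_2)z_2=(\lambda+\tau_3)z_3=0.
\]
If $\tau_2\ne\tau_3$, these equations give $\mathbf z=0$. The system is then
controllable although the divergent vertex $b$ is not a driver node. So the
minimality statement is false for unrestricted damping, and some assumption is
needed in any proof of it. Similar effects are known for nodal dynamics
\cite{cowan12,zhao14}. Appendix~\ref{sec:damping} gives the exact condition for
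arbitrary damping; it is not needed for the key result.

\section{Conclusions}

The driver node theorem follows from counting the equations that an eigenvector
has to satisfy. When edges with a common tail are damped equally, the two kinds
of driver nodes correspond to the two possible outcomes of the count. A surplus
of unknowns requires a divergent vertex, and in the absence of divergent
vertices a tie requires a balanced component. The argument gives controllability
for almost all weights directly. It does not produce the control walks of
\cite{nepusz12}, but these are not needed to find the driver nodes, which the
degrees and components determine in $O(|V|+|E|)$ time.

\appendix
\appendixpage

\section{Structural controllability}

\subsection{Controllability and genericity conditions}
\label{sec:tools}

We use two textbook facts, and recall their proofs for completeness.

\paragraph{The eigenvector test \cite{hautus69,sontag98}.}
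\emph{The system \eqref{eq:lti} is uncontrollable if and only if
$\mathbf z^T\mathbf A=\lambda\mathbf z^T$ and $\mathbf z^T\mathbf B=0$ for some
$\lambda\in\mathbb C$ and some complex vector $\mathbf z\ne0$.}

Indeed, by Kalman's rank condition the system is uncontrollable exactly when the
space of vectors with $\mathbf z^T\mathbf A^k\mathbf B=0$ for all $k\ge0$ is
nonzero. This space is invariant under $\mathbf A^T$, so it is nonzero exactly
when it contains an eigenvector of $\mathbf A^T$.

\paragraph{Counting generators \cite[Chapter VIII]{lang02}.}
Numbers are \emph{algebraically independent} over a field $K\subseteq\mathbb C$
if they satisfy no nonzero polynomial with coefficients in $K$. \emph{If a field
generated over $K$ by $n$ numbers contains $N$ numbers that are algebraically
independent over $K$, then $N\le n$.}

Indeed, write the $N$ numbers as $p_i/q$, where $p_i$ and $q$ are polynomials of
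degree at most $d$ in the generators. The $(k+1)^N$ monomials in the $p_i/q$
with all exponents at most $k$ are linearly independent over $K$. After
multiplication by $q^{Nk}$ they lie in a space of dimension at most $(Nkd+1)^n$.
Letting $k\to\infty$ gives $N\le n$.

\subsection{Proof of the key result}
\label{sec:proof}

\begin{definition}[Generic weights]
The weights are \emph{generic} if they are algebraically independent over the
field $K=\mathbb Q(\tau_e:e\in E)$.
\end{definition}

Almost all weights are generic, since there are countably many nonzero
polynomials over $K$ and each vanishes on a set of Lebesgue measure zero.

\begin{lemma}
\label{lem:count}
Let the weights be generic, and let $\lambda$ and $\mathbf z\ne0$ satisfy
Eq.~\eqref{eq:eig}. Put $S=\{e:z_e\ne0\}$, let $U$ be the set of tails of the
edges in $S$, and put $F=E^-(U)$. Then $|F|<|S|$ or $F=S$.
\end{lemma}

\begin{proof}
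Scale $\mathbf z$ so that one coordinate is $1$. The head of each $f\in F$ is
the tail of some $e\in S$, so the equation of $f$ can be solved for $w_{fe}$.
Since no weight occurs in two equations, this expresses $|F|$ distinct weights
rationally in terms of $\lambda$, $\mathbf z$ and the other $N-|F|$ weights.
Hence all $N$ weights lie in the field generated over $K$ by
\[
\text{these $N-|F|$ weights,}\qquad
\text{$|S|-1$ coordinates of $\mathbf z$,}\qquad\text{and }\lambda .
\]
There must be at least $N$ generators, so $|F|\le|S|$.

If $S\subseteq F$, it follows that $F=S$. Otherwise take $f\in S\setminus F$.
Its head is outside $U$, so the left side of its equation is zero, and
$\lambda=-\tau_f\in K$. We may then drop $\lambda$ from the generators, and the
same count gives $|F|\le|S|-1$.
\end{proof}

\begin{theorem}[Driver node theorem, after Nepusz and Vicsek]
\label{th:main}
Consider the dynamics \eqref{eq:sbd} on a finite digraph, and the condition
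\begin{center}
$(\ast)$\quad $D$ contains every divergent vertex and meets every balanced
component.
\end{center}
\begin{enumerate}
\item If $(\ast)$ holds, then for any damping terms the system is controllable
for almost all weights.
\item If $(\ast)$ fails and edges with a common tail have equal damping terms,
then the system is uncontrollable for all weights.
\end{enumerate}
Hence, under the damping assumption of part 2, and in particular for zero or
uniform damping, the minimum sets of driver nodes are exactly those formed by
all divergent vertices and one freely chosen vertex of each balanced component.
\end{theorem}

\begin{proof}
For part 1, take generic weights, suppose that there is a hidden mode, and
define $S$, $U$ and $F$ as in Lemma~\ref{lem:count}. The set $U$ is disjoint
from $D$, so it has no divergent vertex, and
\begin{equation}
|S|\le|E^+(U)|=\sum_{v\in U}d_v^+\le\sum_{v\in U}d_v^-=|F|.
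\label{eq:chain}
\end{equation}
The lemma now gives $F=S$, so equality holds throughout. Thus $d_v^+=d_v^-\ge1$
for all $v\in U$, and $E^+(U)=S=E^-(U)$. The last identity says that no edge has
exactly one end in $U$. So $U$ is a nonempty union of balanced components and is
disjoint from $D$, contrary to $(\ast)$.

For part 2, if a balanced component has no driver node, then its edges evolve
independently of the inputs. If a divergent vertex $v$ is not a driver node, we
use the usual rank obstruction. The $d_v^-$ equations
$\sum_{e\in E^+(v)}w_{fe}z_e=0$, $f\in E^-(v)$, in $d_v^+>d_v^-$ unknowns have a
nonzero solution. Extend it by zero outside $E^+(v)$, and let $-\lambda$ be the
common damping term of the edges in $E^+(v)$. Both sides of Eq.~\eqref{eq:eig}
then vanish for every edge, so this is a hidden mode.

The last statement follows because the balanced components are pairwise disjoint
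and contain no divergent vertex.
\end{proof}

\section{Arbitrary damping}
\label{sec:damping}

An edge \emph{enters} $U$ if only its head is in $U$, and \emph{leaves} $U$ if
only its tail is in $U$. Let $c(U)$ be the number of edges entering $U$, and let
$I(U)$ be the set of edges with both ends in $U$. Then $|E^-(U)|=|I(U)|+c(U)$.

\begin{theorem}
Fix arbitrary damping terms. Suppose that for every nonempty set
$U\subseteq V\setminus D$ of vertices of positive out-degree,
\begin{enumerate}
\item[(i)] $c(U)\ge1$, and
\item[(ii)] no damping value is shared by more than $c(U)$ of the edges leaving
$U$.
\end{enumerate}
Then the system \eqref{eq:sbd} is controllable for almost all weights. If some
such $U$ violates (i) or (ii), it is uncontrollable for all weights.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:count} to a hidden mode for generic weights. If $F=S$, then
$E^-(U)\subseteq E^+(U)$, which violates (i). If $|F|<|S|$, then more than
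$c(U)$ edges of $S$ lie outside $I(U)$. Each such edge $f$ leaves $U$, so its
equation gives $\tau_f=-\lambda$, which violates (ii). This proves the first
statement.

Conversely, if $c(U)=0$, then the edges of $E^+(U)$ evolve independently of the
inputs. Suppose instead that a set $L$ of more than $c(U)$ edges leaving $U$ has
a common damping term $\tau$. Put $\lambda=-\tau$ and look for $\mathbf z$
supported on $I(U)\cup L$. Both sides of Eq.~\eqref{eq:eig} vanish for
$f\notin E^-(U)$. There remain $|I(U)|+c(U)$ homogeneous linear equations in
$|I(U)|+|L|$ unknowns. They have a nonzero solution, which is a hidden mode.
\end{proof}

\end{document}
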